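\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\title{Contextual Bandits with Latent Confounders:\\ A Synthetic Control Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

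\begin{document}
\maketitle

\begin{abstract}
Sen, Shanmugam, Kocaoglu, Dimakis and Shakkottai studied bandits with $L$ contexts and $K$ arms in which the context acts on the reward through a hidden variable with $m$ values. The mean reward matrix then has the form $\bU=\bA\bW$. Under weak statistical RIP conditions on the factors, they obtained regret $O(Lm^5\log^2K\log T/\Delta^2)$, where $\Delta$ is the gap, by recovering both factors through non-negative matrix factorization. We give a short proof of their theorem that recovers neither factor. Each mean reward is predicted by one constrained least squares fit, whose error is bounded by the triangle and Cauchy--Schwarz inequalities. The only probabilistic tools are the bounds of Hoeffding and Chernoff. The proof does not need separability, and for fixed RIP constants it replaces $m^5$ by $m^3$.
\end{abstract}

\section{Introduction}
A bandit algorithm pays for information by playing arms that may be poor. With $L$ unrelated contexts and $K$ arms there are $LK$ means to learn, and the price over $T$ rounds is of order $LK\log T$. Sen et al.~\cite{sen} showed that the factor $K$ can be replaced by $\mathrm{poly}(m,\log K)$ when contexts influence rewards only through a \textit{latent confounder} with $m$ values. In their model $\bU=\bA\bW$. Row $s$ of $\bA$ is the distribution of the confounder given context $s$, and $\bW$ lists the mean rewards under each value of the confounder.

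Their proof follows the factorization. It invokes a robustness theorem for the Hottopixx algorithm~\cite{hott} for non-negative matrix factorization (NMF), deduces an error bound for $\bA$, passes this through a perturbed linear system to bound the error in $\bW$, and multiplies the two estimates. To choose an arm, however, one needs only the product.

\medskip
\noindent\textbf{Recommendation Example:} Suppose that every user rates a short common list of movies, and that each movie is also rated by a small panel of users. We want to predict how user $s$ will like movie $k$. We find weights on the panel for $k$ that reproduce the ratings of $s$ on the common list, and apply them to the panel's ratings of $k$.

\medskip
\noindent\textbf{A Causal Perspective:} In causal inference such a weighted panel is called a \textit{synthetic control}~\cite{ag,adh}. The two RIP conditions of~\cite{sen} are just what this method requires. The condition on $\bA$ gives weights of bounded norm that fit exactly. The condition on $\bW$ says that \textit{any} weights which sum to one and fit on the common list also fit on every other movie.

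\subsection{Main Contributions}

\textbf{1. (A Short Proof)} We prove the main theorem of~\cite{sen} from first principles. One elementary estimate, Lemma~\ref{lem:fit}, does the work of the NMF robustness theorem and of the three recovery lemmas built on it (Lemmas 6, 8 and 9 of~\cite{sen}). The rest consists of union bounds and standard concentration. The theorem asserts that a good algorithm exists, and we prove it with a simpler algorithm than the NMF-Bandit of~\cite{sen}.

\textbf{2. (Weaker Assumptions and a Smaller Bound)} We do not assume that $\bA$ is separable, that is, that it contains an identity sub-matrix. For fixed RIP constants the factor $m^5\log^2K$ improves to $m^3\log^2K$. The bound holds at all times, with no additive burn-in term.

\subsection{Related Work}

\textbf{Low-Rank Contextual Bandits:} Our sampling pattern is adapted from~\cite{sen}: a few arms are played in every context, and each random block of contexts is responsible for a group of arms. We know of no other proof of their theorem under its hypotheses. Later work reaches related results through entrywise matrix completion. Jain and Pal~\cite{jp} combine explore-then-commit with a guarantee of Chen et al.~\cite{chen} for nuclear norm regularization, and remark that a known gap gives logarithmic regret. They assume incoherence and a bounded condition number, and serve every user in each round. Stojanovic et al.~\cite{sjp} and Jedra et al.~\cite{jedra} analyze spectral estimators by leave-one-out arguments. These papers do not need non-negative factors, and they also give gap-free bounds. Each rests on a substantial matrix estimation theorem, which the present proof avoids.

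\textbf{Synthetic Controls:} Predicting with weights that sum to one is due to Abadie and Gardeazabal~\cite{ag}. Abadie et al.~\cite{adh} showed that in a factor model a good fit on observed columns carries over to unobserved ones. Finite-sample analyses of regularized or constrained weights appear in~\cite{ascm,hirshberg}, and Farias et al.~\cite{farias} use synthetic controls in a different bandit problem. Lemma~\ref{lem:fit} is a bare form of this line of reasoning, combined with the usual basic inequality for least squares. Our contribution is to show that it suffices for the theorem of~\cite{sen}.

The closest estimator is the synthetic nearest neighbors method of Agarwal et al.~\cite{snn}, which also predicts an entry from a small cross of rows and columns. It truncates a singular value decomposition, and its analysis assumes a well-balanced spectrum. Shah et al.~\cite{shah} also complete a matrix from selected rows and columns. Because we constrain the norm of the weights, we need no perturbation theory for singular subspaces or pseudo-inverses.

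\textbf{Exploration Schedules:} In place of $\epsilon$-greedy coin flips we use the deterministic sequencing of exploration and exploitation of Vakili, Liu and Zhao~\cite{dsee}.

\section{Problem Statement and Main Results}

\subsection{System Model}
We use the model of~\cite{sen}.

\textbf{Contexts and Rewards:} There are $L$ contexts and $K\ge2$ arms. The mean reward matrix is $\bU=\bA\bW$, where $\bW\in[0,1]^{m\times K}$ and each row of $\bA\in[0,1]^{L\times m}$ sums to one. Both factors are unknown.

\textbf{Bandit Setting:} Contexts $s_1,s_2,\dots$ are drawn independently, with $\PP(s_t=s)=\beta_s$. Put $\beta=\min_s\beta_s>0$. In round $t$ the algorithm sees $s_t$, plays an arm $a_t$, and receives a fresh Bernoulli reward with mean $U_{s_ta_t}$. Each context $s$ has a unique best arm $k^*(s)$, with mean $u^*(s)$. The gap is
\[
\Delta=\min_{s}\min_{k\ne k^*(s)}\bigl(u^*(s)-U_{sk}\bigr)\in(0,1].
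\]

\textbf{Regret:} Before the first round the algorithm draws some random sets of arms and contexts, which we call its \textit{design}. The regret is
\[
R(T)=\EE\Bigl[\,\sum_{t=1}^T\bigl(u^*(s_t)-U_{s_ta_t}\bigr)\Bigm|\text{design}\Bigr].
\]
As in the proof in~\cite{sen}, the expectation is over the rounds of play, and ``with probability $1-\delta$'' refers to the design.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $\be_s$ for a standard basis vector. The sub-matrix of $\bP$ with rows $R$ and columns $S$ is $\bP_{R,S}$, and a colon stands for all indices. For a matrix, $\norm{\cdot}_2$ is the spectral norm. Logarithms are natural.

\subsection{Main results}
We recall the two weak statistical RIP (WStRIP) conditions of~\cite{sen}. Throughout, $\rho_1,\rho_2>0$ and $0<\delta<1$.

\begin{definition}[$\ell_2$-WStRIP]
The matrix $\bA$ has this property with constants $(\epsilon,\rho_2,p)$ if a uniformly random $p$-subset $R$ of $[L]$ satisfies, with probability at least $1-\epsilon$,
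\begin{equation}\label{eq:A}
\norm{\bA_{R,:}\bv}_2\ge\rho_2\norm{\bv}_2\quad\text{for all }\bv\in\RR^m.
\end{equation}
\end{definition}

\begin{definition}[$\ell_1$-WStRIP]
The matrix $\bW$ has this property with constants $(\epsilon,\rho_1,q)$ if a uniformly random $q$-subset $S$ of $[K]$ satisfies, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:W}
\norm{\ba^\top\bW_{:,S}}_1\ge\rho_1\norm{\ba}_1\quad\text{for all }\ba\in\RR^m\text{ with }\ba^\top\one=0.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Assume $\ell_2$-WStRIP for $\bA$ with constants $(\delta/L,\rho_2,m_1')$ and $\ell_1$-WStRIP for $\bW$ with constants $(\delta,\rho_1,m_2')$. Write $m'=\max(m_1',m_2')$. If $m'=O(m\log K)$, $\beta=\Omega(1/L)$ and $L=\Omega(K)$, then with probability at least $1-\delta$ the algorithm of Section~\ref{sec:algo} satisfies, for all $T\ge2$,
\[
R(T)=O\left(\Bigl(1+\frac1{\rho_1}\Bigr)^2\Bigl(1+\frac1{\rho_2}\Bigr)^2\,L\,\frac{m^3\log^2K}{\Delta^2}\,\log T\right).
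\]
The implied constant depends only on those in the three scaling assumptions.
\end{theorem}

The appendix contains the proof, together with a version with explicit constants and no scaling assumptions (Theorem~\ref{thm:explicit}).

\textbf{Remark:} Theorem 1 of~\cite{sen} assumes in addition that $\bA$ is separable and that $L=\Omega(K\log K)$. It concludes that $R(T)=O(Lm^5\log^2K\log T/\Delta^2)$, with the dependence on $\rho_1,\rho_2$ suppressed. Theorem~\ref{thm:main} gives that rate whenever $\rho_1,\rho_2=\Omega(m^{-1/2})$. This covers fixed constants, and also the values stated for the generative models in Theorems 2 and 3 of~\cite{sen}. We compare the bounds for arbitrary $\rho_1,\rho_2$ at the end of the appendix.

\section{SC-Bandit Algorithm}\label{sec:algo}
The synthetic control bandit (SC-Bandit) is tuned with $m_1',m_2',\rho_1,\rho_2,\beta$ and $\Delta$, as NMF-Bandit is. It does not need the horizon. Set
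\begin{align*}
\kappa&=\Bigl(1+\frac{3\sqrt{m'}}{\rho_1}\Bigr)\Bigl(1+\frac1{\rho_2}\Bigr),
& d&=3m'\Bigl(1+\frac KL\Bigr),\\
n_t&=\Bigl\lceil\frac{200\,\kappa^2}{\Delta^2}\bigl(m'+\log(LKt)\bigr)\Bigr\rceil,
& \tau_t&=\Bigl\lceil\frac{2dn_t}{\beta}\Bigr\rceil.
\end{align*}
Here $\kappa$ will bound the amplification of noise, and $d$ the number of arms explored in one context. At time $t$ we want $n_t$ samples of each explored entry, and we allow $\tau_t$ rounds to collect them.

\noindent\rule{\linewidth}{0.2pt}

\noindent\textbf{(a)} Before the first round, draw the design.

\noindent\textbf{Step 1 -- (Common arms and panels):} Let $S$ be the union of two independent uniformly random $m_2'$-subsets of $[K]$. Independently, put the contexts in uniformly random order and cut off $B=\lfloor L/m_1'\rfloor$ disjoint blocks of size $m_1'$. Deal the arms to the blocks in cyclic order, and let $R_k$ be the block that receives arm $k$. The \textit{list} of context $s$ is $S\cup\{k:s\in R_k\}$.

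\smallskip
\noindent\textbf{(b)} In round $t$, perform Step 2 if fewer than $\tau_t$ earlier rounds have explored. Otherwise perform Step 3.

\noindent\textbf{Step 2 -- (Explore):} Play the next arm on the list of $s_t$. Each context goes through its own list cyclically.

\noindent\textbf{Step 3 -- (Exploit):} For each context $r$ and each arm $j$ on its list, let $\bar U_{rj}$ be the average of the first $n_t$ exploration rewards of the pair $(r,j)$. For $s=s_t$ and every arm $k$, let
\[
\mathcal Y_k=\bigl\{\by\in\RR^L:\ y_r=0\text{ for }r\notin R_k,\ \ \by^\top\one=1,\ \ \norm{\by}_2\le1/\rho_2\bigr\}
\]
and compute
\begin{equation}\label{eq:est}
\hat\by\in\argmin_{\by\in\mathcal Y_k}\ \norm{(\by-\be_s)^\top\bar\bU_{:,S}}_2,
\qquad \hat U_{sk}=\hat\by^\top\bar\bU_{:,k}.
\end{equation}
Play an arm that maximizes $\hat U_{sk}$. If some average is unavailable or some $\mathcal Y_k$ is empty, play arm $1$.

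\noindent\rule{\linewidth}{0.2pt}

The fit in~\eqref{eq:est} is a convex problem in $m_1'$ variables. Both formulas in~\eqref{eq:est} involve only entries $\bar U_{rj}$ with $j$ on the list of $r$. Since $B\ge L/(2m')$, the length of every list is at most
\begin{equation}\label{eq:list}
2m'+\lceil K/B\rceil\le 2m'+1+2m'K/L\le d.
\end{equation}

\section{Conclusion}
The regret guarantee of~\cite{sen} does not depend on learning the confounder. It follows from the fact that affine relations among contexts can be found on a few arms and then used on all of them. Like NMF-Bandit, our algorithm must be told the gap and the RIP constants. We have not tried to remove this requirement or to optimize the dependence on $m$ and $\Delta$.

\appendix
\section{Appendix}

\subsection{Choosing a Good Design}
Call the design \textit{good} if $S$ satisfies~\eqref{eq:W} and every block satisfies~\eqref{eq:A}.

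\begin{lemma}\label{lem:design}
Under the two WStRIP assumptions of Theorem~\ref{thm:main}, the design is good with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Adding columns preserves~\eqref{eq:W}, so $S$ fails with probability at most $\delta^2$. Each block is a uniform $m_1'$-subset and fails with probability at most $\delta/L<1$. If $m=1$, all rows of $\bA$ are equal, so no block can fail. If $m\ge2$, then~\eqref{eq:A} forces $m_1'\ge m\ge2$, so there are at most $L/2$ blocks. In both cases some block fails with probability at most $\delta/2$. By independence, the design is good with probability at least $(1-\delta^2)(1-\delta/2)\ge1-\delta$.
\end{proof}

\subsection{Noisy Recovery of a Single Entry}
The next lemma is the core of the proof. It is deterministic, and it does not require the fitted weights to be close to any particular vector.

\begin{lemma}\label{lem:fit}
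Suppose the design is good, and fix $s$ and $k$. If $\bar\bU=\bU+\bE$ with $\norm{\bE_{R_k\cup\{s\},\,S\cup\{k\}}}_2\le\eta$, then $\mathcal Y_k$ is non-empty and the estimate~\eqref{eq:est} satisfies $|\hat U_{sk}-U_{sk}|\le\kappa\eta$.
\end{lemma}
\begin{proof}
By~\eqref{eq:A}, $\bA_{R_k,:}$ has a left inverse of spectral norm at most $1/\rho_2$. As $\norm{\bA_{s,:}}_2\le1$, there is therefore a vector $\by_*$ supported on $R_k$ with $\by_*^\top\bA=\bA_{s,:}$ and $\norm{\by_*}_2\le1/\rho_2$. Since $\bA\one=\one$, we have $\by_*^\top\one=1$, and so $\by_*\in\mathcal Y_k$.

Put $\bc=\hat\by-\be_s$ and $\bc_*=\by_*-\be_s$. Both vectors are supported on $R_k\cup\{s\}$ and have Euclidean norm at most $b=1+1/\rho_2$. Since $\hat\by$ is a minimizer and $\bc_*^\top\bU=\mathbf0$,
\[
\norm{\bc^\top\bU_{:,S}}_2
\le\norm{\bc^\top\bar\bU_{:,S}}_2+b\eta
\le\norm{\bc_*^\top\bar\bU_{:,S}}_2+b\eta
\le2b\eta.
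\]
The vector $\ba=\bA^\top\bc$ has $\ba^\top\one=\bc^\top\one=0$ and $\ba^\top\bW=\bc^\top\bU$. We use in turn that $\bW$ has entries in $[0,1]$, condition~\eqref{eq:W}, and Cauchy--Schwarz with $|S|\le2m'$:
\[
|\bc^\top\bU_{:,k}|
\le\norm{\ba}_1
\le\frac{\norm{\bc^\top\bU_{:,S}}_1}{\rho_1}
\le\frac{\sqrt{2m'}}{\rho_1}\,2b\eta
\le\frac{3\sqrt{m'}}{\rho_1}\,b\eta.
\]
Finally, $\hat U_{sk}-U_{sk}=\bc^\top\bU_{:,k}+\hat\by^\top\bE_{:,k}$, and $|\hat\by^\top\bE_{:,k}|\le\eta/\rho_2\le b\eta$. The two bounds add up to $\kappa\eta$.
\end{proof}

\subsection{Putting it together: Online Analysis}

\begin{theorem}\label{thm:explicit}
Under the two WStRIP assumptions of Theorem~\ref{thm:main} alone, with probability at least $1-\delta$ SC-Bandit satisfies, for all $T\ge1$,
\[
R(T)\le\tau_T+2\le1210\,\Bigl(1+\frac KL\Bigr)\frac{m'\kappa^2}{\beta\Delta^2}\bigl(m'+\log(LKT)\bigr).
\]
\end{theorem}

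We use two textbook inequalities. \textit{Hoeffding:} a sum of independent variables with ranges of lengths $\ell_i$ exceeds its mean by $x>0$ with probability at most $\exp(-2x^2/\sum_i\ell_i^2)$. \textit{Chernoff:} a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. The following consequence of the first is standard (see~\cite[Section~4.4]{vershynin}), and we include its proof.

\begin{lemma}\label{lem:noise}
Let each entry of a $p\times q$ matrix $\bP$ be an average of $n$ variables with values in $[0,1]$, minus its mean. If all $pqn$ variables are independent, then $\PP(\norm{\bP}_2>\eta)\le9^{p+q}e^{-n\eta^2/2}$ for all $\eta>0$.
\end{lemma}
\begin{proof}
By comparing volumes, the unit spheres of $\RR^p$ and $\RR^q$ have $\frac14$-nets with at most $9^p$ and $9^q$ points. Rounding the top singular vectors to the nets gives a pair $\bu,\bv$ with $\bu^\top\bP\bv\ge\frac12\norm{\bP}_2$. For each fixed pair, $\bu^\top\bP\bv$ is a centered sum of independent terms whose squared ranges add up to at most $\sum_{i,j}n(u_iv_j/n)^2=1/n$. It therefore exceeds $\eta/2$ with probability at most $e^{-n\eta^2/2}$. A union bound over the pairs finishes the proof.
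\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By Lemma~\ref{lem:design} we may fix a good design. For every pair $(s,k)$, draw in advance an infinite sequence of independent rewards with mean $U_{sk}$, and let the $i$-th exploration of the pair reveal the $i$-th term. Which rounds explore is determined in advance, and at most $\tau_T$ of the first $T$ rounds do so.

Fix an exploitation round $t$ and write $n=n_t$. For \textit{all} pairs, let $\bar U_{sk}$ be the average of the first $n$ terms, revealed or not, and put $\bE=\bar\bU-\bU$. Consider two bad events.

\textit{(i) Some context appeared fewer than $dn$ times in the exploration rounds before $t$.} There were at least $\tau_t$ such rounds, so each count is binomial with mean at least $2dn$. By Chernoff's bound, this event has probability at most $Le^{-dn/4}\le L(LKt)^{-11}$.

\textit{(ii) Some sub-matrix $\bE_{R_k\cup\{s\},\,S\cup\{k\}}$ has spectral norm above $\eta=\Delta/(3\kappa)$.} The two dimensions of such a sub-matrix add up to at most $3m'+2\le5m'$. Also $9^5<e^{11}$ and $n\eta^2/2\ge11(m'+\log(LKt))$. By Lemma~\ref{lem:noise}, this event has probability at most $LK(LKt)^{-11}$.

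Suppose neither event occurs. By~\eqref{eq:list}, each context has been through its list at least $n$ times, so Step 3 has all the averages it needs. By Lemma~\ref{lem:fit}, every estimate is within $\Delta/3$ of the true mean, so the best arm is played. The expected regret of round $t$ is thus at most $2LK(LKt)^{-11}\le t^{-2}$. Each exploration round costs at most one, and hence
\[
R(T)\le\tau_T+\sum_{t\ge1}t^{-2}\le\tau_T+2.
\]
The second inequality of the theorem follows from the definitions of $d$, $n_T$ and $\tau_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T<L$ it is enough that $R(T)\le T<L$. For $T\ge L$, the assumption $K=O(L)$ gives $m'+\log(LKT)=O(m\log T)$, so Theorem~\ref{thm:explicit} yields
\begin{equation}\label{eq:final}
R(T)=O\Bigl(\frac{m\,m'\kappa^2}{\beta\Delta^2}\log T\Bigr).
\end{equation}
Now substitute $\kappa^2\le9m'(1+1/\rho_1)^2(1+1/\rho_2)^2$, $m'=O(m\log K)$ and $1/\beta=O(L)$.
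\end{proof}

\textbf{Remark:} The detailed bound for NMF-Bandit in~\cite[Theorem~8]{sen} is at least a constant multiple of
\[
\frac{m'^3(1+m/\rho_2)^2}{\beta\rho_1^2\Delta^2}\log T.
\]
For $m\ge2$, the bound~\eqref{eq:final} is of no larger order, whatever $\rho_1$ and $\rho_2$ are. (For $m=1$, condition~\eqref{eq:W} is empty.) To see this, let $h=\lfloor m/2\rfloor$ and $\ba=\sum_{i\le h}\pm(\be_{2i-1}-\be_{2i})$ with independent uniform signs. Then $\norm{\ba}_1=2h$, and $\EE|\ba^\top\bW_{:,k}|\le\sqrt h$ for every $k$. Averaging~\eqref{eq:W} over the signs, for an $m_2'$-subset that satisfies it, gives $\rho_1\le m'/(2\sqrt h)\le m'/\sqrt m$. Together with $m\le m'$, this shows that $m\kappa^2\le16\,m'^2(1+1/\rho_2)^2/\rho_1^2$, as required.

\end{document}
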